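# How Many Values Can DPO Learn? A Capacity Region and a Sharp Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Im and Li model diverse human values as Gaussian clusters and argue that direct preference optimization (DPO) learns $K$ values from $\Theta(\log K)$ samples each. We determine how far any guarantee in their model can go. Values that share response tokens compete for capacity, and the attainable per-value errors are described exactly by the forest polytope of the graph of response tokens. With $n$ tokens and cluster width $v$, every unembedding matrix has error at least $\Phi(-\sqrt{(n-1)/K}/v)$, whatever the algorithm or sample size. We then identify the point of the polytope that DPO selects. Up to polynomial factors, the error of value $k$ after time $T$ on $Q$ samples per cluster is at most $\exp(-\ell_k/2v^2)+1/T+1/Q$, where $\ell$ is the max-min fair point. The first term is exact once it dominates. The exponents of the other two cannot be improved, even when each token serves at most two values.

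## 1 Introduction

"*Some among the Great Goods cannot live together.*"
— Isaiah Berlin

A language model that serves many people must express many values through one vocabulary. Preference optimization, and DPO in particular [1], teaches these values by adjusting shared parameters. A change that helps one value can therefore add noise to the decisions made for another.

Im and Li [2] introduced a model in which this effect can be studied. Each of $K$ values is a pair of Gaussian clusters of width $v$ with a pair of response tokens, and DPO trains the unembedding matrix. Given $Q$ samples per cluster, they show that early-stopped DPO fits the training set and has error at most $2KQ^2e^{-Q/45}$. They read this as a scaling law $Q=\Theta(\log K)$. Their hypotheses allow each token to serve at most four values and require $v\le 1/(32\sqrt Q)$, so the clusters must shrink as data are added.

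This leaves a basic question: ***for a fixed population of values, which errors can be reached with more data and training, and which of them does DPO reach?***

We answer both parts by assigning each value a *capacity*, the squared cosine between its concept direction and its learned classifier. The capacities obey the rank inequalities of a matroid, and these inequalities are the only obstruction. Our contributions are as follows.

1. We characterize the per-value errors attainable by any unembedding matrix (Theorem 4.2). This gives the exact irreducible error, and the sample size beyond which the training set cannot be fitted (Corollary 4.3).
2. We prove that DPO divides capacity in the max-min fair way, with a finite-sample, finite-time bound for every value and no restriction on token sharing (Theorems 4.4 and 4.6).
3. We construct an example in which DPO needs nearly $1/\varepsilon$ samples and time to approach the optimal error $\varepsilon$. A different estimator attains the optimal exponent from one sample per cluster (Theorem 4.5).

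## 2 A Motivating Example

Consider the tokens *agree*, *disagree* and *decline*, and three values, each of which decides between a different pair of them. The classifier for a value is the difference of two rows of the unembedding matrix. Taken around the triangle, the three differences sum to zero, so they lie in a plane. The three concept directions are orthogonal, so the classifiers cannot all point along their own concepts.

At $v=1/4$, each value alone can be learned with error about $3\cdot10^{-5}$. Together, their average error exceeds $5\cdot10^{-4}$. With one value for each pair of 32 tokens, it exceeds $15\%$.

**The problem.** Any two values in the triangle can still be learned almost optimally, at the expense of the third. We want to describe all such trade-offs and find the one that DPO makes.

## 3 Preliminaries and Theoretical Setup

**Preference distribution.** We use the model of [2]. The concept vectors $c_1,\dots,c_K\in\mathbb R^d$ are orthonormal. The shared component $b$ is orthogonal to them and has norm $l_b$. Value $k$ has two distinct tokens $y_k,y_k'\in[n]$. A sample of this value has a uniform sign $s\in\{\pm1\}$ and an embedding $g\sim\mathcal N(b+sc_k,v^2I_d)$. It prefers $y_k$ when $s=1$ and $y_k'$ otherwise. The training set has $Q$ independent samples for each pair $(k,s)$. We work with the signed embedding
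$$x=sg\sim\mathcal N(c_k+sb,\,v^2I_d).$$

**Reward margin.** Let $W\in\mathbb R^{n\times d}$ be the change in the unembedding matrix, multiplied by the DPO parameter $\beta$. Let $a_k=\mathbf y_k-\mathbf y_k'$ be the difference of the one-hot vectors of the two tokens. The reward margin of a sample of value $k$ is
$$r=\langle w_k,x\rangle,\qquad w_k=W^\top a_k .$$

**Definition 3.1 (Population Risk).** The error of value $k$ is $\mathcal R_k(W)=\Pr(r\le0)$ for a fresh sample of that value. The population risk is $\mathcal R=\frac1K\sum_k\mathcal R_k$.

**Training.** Put $\phi(r)=\log(1+e^{-r})$. Let $\hat L_k(W)$ be the mean of $\phi(r)$ over the $2Q$ training samples of value $k$, and let $L_k(W)$ be the population mean. DPO is the gradient flow
$$\tfrac{d}{dT}W_T=-\nabla\hat L(W_T),\qquad \hat L=\textstyle\sum_k\hat L_k,\qquad W_0=0 .$$
In the notation of [2], $T=\beta^2t/(K\tau)$, and the stopping time used there is $T=(\log3)/5$. Matrix norms are Frobenius norms.

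**The token graph.** The graph $G$ has the tokens as vertices and an edge $y_ky_k'$ for each value. We allow parallel edges, which [2] excludes, so the case in which every value is answered by *Yes* or *No* is covered.

For $S\subseteq[K]$, let $\operatorname{rk}(S)=\dim\operatorname{span}\{a_k:k\in S\}$. This is the size of a largest forest in $S$. Writing $p(S)=\sum_{k\in S}p_k$, define
$$\mathsf P=\{p\ge0:\ p(S)\le\operatorname{rk}(S)\text{ for all }S\},\qquad \mathsf B=\{p\in\mathsf P:\ p([K])=\operatorname{rk}([K])\}.$$
For any finite family of vectors, Edmonds' theorem [3] states that $\mathsf P$ is the convex hull of the indicators of independent sets and $\mathsf B$ is the convex hull of the indicators of bases. For a graph, $\mathsf P$ is the *forest polytope*. We also define
$$\Gamma=\max_{S\ne\emptyset}\frac{|S|}{\operatorname{rk}(S)},\qquad \ell=\arg\min_{p\in\mathsf B}\|p\|_2 .$$
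The number $\Gamma$ is the *fractional arboricity* of $G$. The vector $\ell$ is *max-min fair*: over $\mathsf P$, it maximizes the smallest coordinate, then the second smallest, and so on [4].

Finally, $\Phi$ is the standard normal distribution function and $\psi(p)=\Phi(-\sqrt p/v)$. For a confidence level $\delta\in(0,1)$, set
$$\xi=\frac4Q\Big((d+1)\log(2Q+1)+\log\frac{32K}\delta\Big),\qquad D=1+l_b+v\sqrt d+v\sqrt{2\log\frac{4KQ}\delta}.$$

## 4 Theoretical Framework and Guarantees

### 4.1 Value Capacity

Define the capacity of value $k$ by
$$\rho_k(W)=\frac{\max\{0,\langle w_k,c_k\rangle\}^2}{\|w_k\|^2},$$
with $\rho_k=0$ if $w_k=0$. The next two results are proved in Appendix A.

**Lemma 4.1.** *For every $W$, we have $\rho(W)\in\mathsf P$ and $\mathcal R_k(W)\ge\psi(\rho_k(W))$. Equality holds if $Wb=0$ and $\rho_k(W)>0$.*

**Interpretation.** A set $S$ of values has $\operatorname{rk}(S)$ units of capacity to divide. A value with one full unit can reach its Bayes error $\Phi(-1/v)$. Once $S$ contains a cycle, some value must receive less.

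### 4.2 Theoretical Guarantees

We begin with the limits that apply to every algorithm.

**Theorem 4.2 (Capacity Region).** *Let $p\in(0,\infty)^K$. Then $p\in\mathsf P$ if and only if, for every $\gamma>0$, some $W$ satisfies $\mathcal R_k(W)\le\psi(p_k)+\gamma$ for all $k$. Moreover,*
$$\inf_W\mathcal R(W)=\frac1K\sum_{k=1}^K\psi(\ell_k)\ \ge\ \Phi\Big(-\frac1v\sqrt{\frac{n-1}K}\Big),\qquad \inf_W\max_k\mathcal R_k(W)=\psi(1/\Gamma).$$

The theorem also shows how far the training guarantee of [2] can be extended.

**Corollary 4.3 (Training Limit).** *Each of the following holds with probability at least $1-\delta$.*

*(a) If $2KQ\,\psi(1/\Gamma)<\delta$, then all training margins of $W_T$ are positive for all large $T$.*

*(b) If $\xi<\psi(1/\Gamma)$, then no $W$ makes all training margins positive.*

For fixed $G$ and $d$ and for $v\to0$, the transition therefore occurs at $2\Gamma v^2\log Q=1$. Our main theorem locates DPO in the capacity region. It is proved, with the corollary, in Appendix B.

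**Theorem 4.4 (Per-Value Scaling Law).** *There is a constant $C$, depending only on $G$ and $l_b$, with the following property. Let $v\le1/2$, and put*
$$\varepsilon_k=\exp\Big(-\frac{\ell_k}{2v^2}\Big),\qquad \eta=\frac1T+D\xi .$$
*With probability at least $1-\delta$, simultaneously for all $T>0$ and all $k$,*
$$\mathcal R_k(W_T)\le v^{-C}(\varepsilon_k+\eta),$$
*and*
$$\mathcal R_k(W_T)\ge v^{C}\varepsilon_k\quad\text{whenever }\eta\le v^C\varepsilon_k .$$

A bound on the total loss would not give this result. The total is dominated by the values in the densest part of $G$, and the other values contribute exponentially less. The theorem nevertheless determines the exponent of each of them.

For fixed $d,K,\delta$ and $l_b$, the quantity $\eta$ is $1/T+1/Q$ up to logarithmic factors. The next result, proved in Appendix C, shows that DPO can need this much data and time, although the learning problem itself does not.

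**Theorem 4.5 (Sharpness).** *Fix $G$, $d$ and $l_b$, and let $v\to0$.*

*(a) Let $G$ be a path with $K\ge100$ edges, so that every $\ell_k=1$. Put $\Lambda=\exp\big((1-26/K)/(2v^2)\big)$. For any $Q=Q(v)$, with probability tending to one,*
$$\max_k\mathcal R_k(W_T)\ge\psi\Big(1-\frac1{2K^2}\Big)\quad\text{for all }T>0\text{ with }\min(Q,T)\le\Lambda .$$

*(b) For every $G$, there is an estimator using $Q=1$ for which $-2v^2\log\mathcal R_k\to\ell_k$ in probability for all $k$.*

Consequently, neither term of $\eta$ in Theorem 4.4 can be raised to a power $1+\alpha$ with $\alpha>0$. To see this, choose $K\ge100$ with $(1+\alpha)(1-26/K)>1$. Set the relevant one of $Q,T$ to $\lfloor\Lambda\rfloor$ and the other to $\lceil e^{1/v^2}\rceil$. The strengthened bound would give error at most $e^{-(1-o(1))/(2v^2)}$, contradicting (a).

The constant in Theorem 4.4 depends on $G$. For the average risk, we also have a bound with absolute constants, which applies as $K$ grows. It is proved in Appendix D.

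**Theorem 4.6 (Many Values).** *For every $G$, $v$ and $l_b$, and every $T\ge1$,*
$$\mathbb E\,\mathcal R(W_T)\le3\exp\Big(-\frac1{4\Gamma v^2}\Big)+\frac{3+6\log^2T}T+\xi+\delta .$$
*If every pair of the $n$ tokens carries the same number of values, the first term can be replaced by $3\exp\big(-\frac{n-1}{2Kv^2}\big)$. This matches the exponent in Theorem 4.2.*

**Practical implications.** For $\varepsilon<1/2$, error $\varepsilon$ is possible only if
$$K\le\frac{n-1}{v^2\,\Phi^{-1}(\varepsilon)^2}.$$
At fixed $v$, the best possible error tends to $1/2$ as $K/n\to\infty$. This happens even when all values have distinct token pairs. Hence no law of the form $Q=f(K)$ holds without a restriction on token sharing. This is consistent with the theorems of [2], whose hypotheses exclude that regime.

The restriction that matters is on $\Gamma$. A star, in which one token serves all $K$ values, has $\Gamma=1$ and loses no capacity.

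### 4.3 Extension to Low-Rank Updates

A large vocabulary does not remove the limit if the update has low rank.

**Corollary 4.7.** *Restrict $W$ to have rank at most $m\ge1$. Then the equivalence in Theorem 4.2 holds with $\mathsf P$ replaced by $\{p\in\mathsf P:p([K])\le m\}$. In particular, $\mathcal R(W)\ge\Phi(-\sqrt{m/K}/v)$.*

## 5 A Worked Example

**Longer training can harm a value.** Take the complete graph on tokens $1,2,3,4$ and add the edges $15,25,36,56$. The maximum degree is four. The graph is the disjoint union of the spanning trees $\{12,23,34,15,36\}$ and $\{13,14,24,25,56\}$, so every $\ell_k$ equals $1/2$.

Fix $d$ and let $v\to0$. The initial velocity of the flow converges in probability to $\frac12\sum_ka_kc_k^\top$. The edge $56$ meets three other edges, so its capacity under this matrix is $2^2/(2^2+3)=4/7$. As $T\downarrow0$, its error is thus $\exp(-(4/7+o(1))/(2v^2))$.

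Once $Q,T\ge e^{1/(2v^2)}$, Theorem 4.4 shows that its error is $\exp(-(1/2+o(1))/(2v^2))$. Training makes this value exponentially worse while equalizing the capacities. No label noise is involved, and more data do not prevent it.

## 6 Related Works

**Theory of preference optimization.** The model is due to Im and Li [2], whose later work [5] treats noisy labels for one pair of clusters. Dong et al. [6] and Wills et al. [7] derive error floors from cyclic or otherwise non-Bradley–Terry preferences among responses. Our cycles consist of comparisons made on different prompts, and the floor comes from the shared linear layer. The comparison graph is known to control Bradley–Terry estimation error through effective resistance [8]. Zhang [9] shows that its rank sets the interpolation threshold for linear heads on item features, and also derives separability thresholds in that setting. These results do not describe the errors attainable by different values.

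**Capacity and matroids.** The closest precedent for Theorem 4.2 is the work of Scherlis et al. [10] on superposition. They use a squared cosine as the capacity of a feature. They show that capacities sum to at most the embedding dimension and that every full allocation is attainable, which corresponds to the case of a uniform matroid.

Our proofs use three further known ideas. Reweighted leverage scores fill out the base polytope [11, 12]; see [13] for graphs. We reprove this with the polynomial bounds we need. The level structure of $\ell$ is due to Fujishige [4]. The comparison inequality in Lemma B.1 is standard, and its discrete version was applied to logistic regression in [14]. To our knowledge, the capacity region for preference learning, the selection of $\ell$ by gradient flow and the lower bound of Theorem 4.5 are new.

## 7 Discussions

**Which other methods are covered?** Theorem 4.2 holds for every method that trains only the unembedding matrix. The proof of Theorem 4.4 uses the flow only through inequality (1) below, so it also covers the minimizer of $\hat L(W)+\|W\|^2/(2T)$. The case $Q\le\Lambda$ of Theorem 4.5(a) holds for every nonnegative combination of the training matrices $a_kx^\top$. This includes stochastic gradient descent with arbitrary step sizes on any nonincreasing margin loss.

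**Conclusion.** In the model of [2], the token graph imposes a limit on value diversity that data cannot remove. DPO reaches this limit at its max-min fair point, but it can need exponentially more samples than another estimator to do so.

**Limitations.** We assume frozen embeddings, isotropic clusters and single-token responses, and we report no experiments. Full fine-tuning can change the embeddings and so escape the lower bound. Theorem 4.4 is informative when $v$ is small relative to $G$. Its exponents in $Q$ and $T$ are optimal in the worst case over graphs, and a particular graph may reach its floor sooner. We have not optimized the dependence on $d$.

## Appendix A: Proofs of Lemma 4.1, Theorem 4.2 and Corollary 4.7

Apart from the bound $\operatorname{rk}([K])\le n-1$, this appendix uses only that the $a_k$ are nonzero vectors. In all appendices, $Z$ denotes a standard normal variable.

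**Proof of Lemma 4.1.** Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{w_k:k\in S\}$. Since $w_k=W^\top a_k$, its rank is at most $\operatorname{rk}(S)$. For $k\in S$ we have $\rho_k\le\|\Pi c_k\|^2$. Orthonormality of the $c_k$ gives $\rho(S)\le\operatorname{tr}\Pi\le\operatorname{rk}(S)$.

If $w_k=0$, then $\mathcal R_k=1$. Otherwise put $\mu=\langle w_k,c_k\rangle/\|w_k\|$ and $h=\langle w_k,b\rangle/\|w_k\|$. Averaging over the two clusters gives
$$1-2\mathcal R_k=\Phi\big((h+\mu)/v\big)-\Phi\big((h-\mu)/v\big).$$
If $\mu\le0$, then $\mathcal R_k\ge1/2=\psi(0)$. If $\mu>0$, the right side equals $\Pr(|vZ-h|\le\mu)$. This is largest at $h=0$, where $\mathcal R_k=\psi(\mu^2)$. ∎

**Lemma A.1.** *Let the $a_k$ span the subspace $X$, and let $p\in\mathsf B$. There is a constant $C$, depending only on the $a_k$ and $p$, with the following property. For every $\gamma\in(0,1/2]$, there are vectors $u_k\in X$, not depending on the concept vectors, such that $V=\sum_ku_kc_k^\top$ satisfies, for all $k$,*
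$$\rho_k(V)>0,\qquad|\rho_k(V)-p_k|\le\gamma,\qquad\|V^\top a_k\|\ge1,\qquad\|V\|\le\gamma^{-C}.$$

**Proof.** For $\theta\in\mathbb R^K$, the operator $M=\sum_ke^{\theta_k}a_ka_k^\top$ is invertible on $X$. Put $V=M^{-1}\sum_ke^{\theta_k/2}a_kc_k^\top$. Then
$$\|V\|^2=\operatorname{tr}M^{-1},\qquad\|V^\top a_k\|^2=a_k^\top M^{-1}a_k,\qquad\langle V^\top a_k,c_k\rangle=e^{\theta_k/2}a_k^\top M^{-1}a_k .$$
Hence $\rho_k(V)=e^{\theta_k}a_k^\top M^{-1}a_k=\partial_{\theta_k}\log\det M$, and this is positive.

By the Cauchy–Binet formula, $\det M=\sum_Id_Ie^{\theta(I)}$, where $I$ ranges over bases and each $d_I>0$. So $\rho(V)$ is the mean of $\mathbf 1_I$ under the law $\nu_\theta(I)\propto d_Ie^{\theta(I)}$.

Let $\mathcal F$ be the set of bases in the smallest face of $\mathsf B$ containing $p$. Since $p$ lies in the relative interior of this face, the function
$$\theta\mapsto\log\sum_{I\in\mathcal F}d_Ie^{\langle\theta,\mathbf 1_I-p\rangle}$$
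is coercive on $\operatorname{span}\{\mathbf 1_I-p:I\in\mathcal F\}$. Its gradient lies in that span, so it vanishes at a minimizer $\theta^0$. Thus $\nu_{\theta^0}$, conditioned on $\mathcal F$, has mean $p$.

Choose $\theta^1$ so that $\theta^1(I)$ is maximal exactly on $\mathcal F$, and set $\theta=\theta^0+C_1\log(1/\gamma)\,\theta^1$. The conditional law on $\mathcal F$ is unchanged. For a large enough constant $C_1$, we have $\nu_\theta(\mathcal F^c)\le\gamma$, and so $|\rho_k(V)-p_k|\le\gamma$.

Finally, $\|\theta\|_\infty=O(\log(1/\gamma))$, so the eigenvalues of $M$ lie in $[\gamma^{C_2},\gamma^{-C_2}]$ for a constant $C_2$. Rescaling $V$ so that $\min_k\|V^\top a_k\|=1$ gives the two norm bounds. ∎

Let $\lambda_1<\dots<\lambda_J$ be the distinct coordinates of $\ell$. Put $S_j=\{k:\ell_k\le\lambda_j\}$ and $S_0=\emptyset$.

**Lemma A.2 (Fujishige).** *We have $\ell(S_j)=\operatorname{rk}(S_j)$ for every $j$, and $\lambda_1=1/\Gamma$.*

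**Proof.** By successively extending a basis of $S_1$, choose a basis $I$ with $|I\cap S_j|=\operatorname{rk}(S_j)$ for all $j$. Minimality of $\|\ell\|$ gives
$$0\le\langle\ell,\mathbf 1_I-\ell\rangle=-\sum_{j<J}(\lambda_{j+1}-\lambda_j)\big(\operatorname{rk}(S_j)-\ell(S_j)\big).$$
Every summand is nonnegative, so all of them vanish. The case $j=J$ holds because $\ell\in\mathsf B$. Also, $\lambda_1|S|\le\ell(S)\le\operatorname{rk}(S)$ for all $S$, with equality at $S_1$. ∎

**Proof of Theorem 4.2.** Suppose that the errors $\psi(p_k)+\gamma$ are attainable for every $\gamma$. By Lemma 4.1 and compactness, some $\rho\in\mathsf P$ has $\psi(\rho_k)\le\psi(p_k)$ for all $k$. Then $p\le\rho$, so $p\in\mathsf P$.

Conversely, every $p\in\mathsf P$ is dominated by a point of $\mathsf B$, by Edmonds' theorem. Apply Lemma A.1 to that point. Since $Vb=0$, the equality case of Lemma 4.1 and the continuity of $\psi$ give the required errors.

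The derivative of $\psi$ is negative and increasing, so $\psi$ is convex. With the convention $\psi'(\lambda_{J+1})=0$, every $\rho\in\mathsf P$ satisfies
$$\sum_k\big(\psi(\rho_k)-\psi(\ell_k)\big)\ge\sum_k\psi'(\ell_k)(\rho_k-\ell_k)=\sum_{j\le J}\big(\psi'(\lambda_j)-\psi'(\lambda_{j+1})\big)\big(\rho(S_j)-\ell(S_j)\big)\ge0 .$$
The last step holds because the first factor is negative and the second is nonpositive by Lemma A.2. This identifies $\inf\mathcal R$. Jensen's inequality and $\ell([K])\le n-1$ give the stated lower bound.

Lastly, the constant vector $1/\Gamma$ lies in $\mathsf P$. For any $\rho\in\mathsf P$, a set attaining $\Gamma$ contains some $k$ with $\rho_k\le1/\Gamma$. This identifies $\inf\max_k\mathcal R_k$. ∎

**Proof of Corollary 4.7.** The $w_k$ span at most $m$ dimensions, so the proof of Lemma 4.1 gives $\rho([K])\le m$. This proves necessity and, by Jensen's inequality, the risk bound.

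For a generic $A\in\mathbb R^{m\times n}$, the vectors $Aa_k$ have rank function $\min\{\operatorname{rk}(S),m\}$. Apply Theorem 4.2 to these vectors to obtain $V$, and take $W=A^\top V$. ∎

## Appendix B: Proofs of Corollary 4.3 and Theorem 4.4

**Lemma B.1.** *For every $T>0$ we have $\|W_T\|^2\le TK\log2$. For every matrix $U$,*
$$\hat L(W_T)\le\hat L(U)+\frac{\|U\|^2}{2T}.\tag{1}$$

**Proof.** By Cauchy–Schwarz, $\|W_T\|^2\le T\int_0^T\|\dot W_t\|^2dt\le T\hat L(0)$. By convexity, $\frac{d}{dt}\frac12\|W_t-U\|^2\le\hat L(U)-\hat L(W_t)$. Integrate this inequality and use that $\hat L(W_t)$ is nonincreasing. ∎

Inequality (1) is deterministic, so $U$ may depend on the data and on $W_T$.

**Lemma B.2.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $W$ and $k$,*
$$\mathcal R_k\le2\hat{\mathcal R}_k+\xi\le3\hat L_k+\xi,\tag{2}$$
$$\hat L_k\le2L_k+\xi(1+D\|w_k\|),\tag{3}$$
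$$\hat L_k\ge\tfrac12v^2\|w_k\|(\pi_k-\xi).\tag{4}$$
*Here $\hat{\mathcal R}_k$ is the training error of value $k$, and $\pi_k=\tfrac12\Phi\big(-(\sqrt{\rho_k}+v^2)/v\big)$.*

**Proof.** We use the Vapnik–Chervonenkis relative deviation bounds [15, Theorem 5.1]. Let $\hat P$ be the empirical law of $Q$ independent samples from $P$. For a class of sets with growth function $\mathbb S$, put $\kappa=(\log\mathbb S(2Q)+\log(4/\delta'))/Q$. Each of the inequalities
$$P-\hat P\le2\sqrt{\kappa P},\qquad\hat P-P\le2\sqrt{\kappa\hat P}$$
holds uniformly over the class with probability at least $1-\delta'$. They imply $P\le2\hat P+4\kappa$ and $\hat P\le2P+4\kappa$.

Apply these bounds to half-spaces, for which $\mathbb S(2Q)\le(2Q+1)^{d+1}$, in each of the $2K$ clusters, with $\delta'=\delta/(8K)$. Let $F$ and $\hat F$ be the population and empirical distribution functions of the margin of value $k$. With probability at least $1-\delta/2$, for all $W$ and $k$,
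$$F\le2\hat F+\xi,\qquad\hat F\le2F+\xi .$$
By Gaussian concentration and a union bound, all training samples satisfy $\|x\|\le D$ with probability at least $1-\delta/2$. Let $\mathcal E$ be the intersection of these two events.

For (2), evaluate at zero and use $\hat F(0)\le\hat L_k/\log2$.

For (3), write $\hat L_k=\int\hat F(z)|\phi'(z)|\,dz$, and likewise for $L_k$. Since $\hat F(z)=0$ for $z<-D\|w_k\|$, we get $\hat L_k\le2L_k+\xi\,\phi(-D\|w_k\|)$. Now use $\phi(-z)\le1+z$ for $z\ge0$.

For (4), one of the two clusters has mean margin at most $\sqrt{\rho_k}\|w_k\|$. Hence $F(-v^2\|w_k\|)\ge\pi_k$, and so $\hat F(-v^2\|w_k\|)\ge(\pi_k-\xi)/2$. Conclude using $\phi(r)\ge\max\{0,-r\}$. ∎

**Proof of Corollary 4.3.** For (a), Theorem 4.2 gives a fixed $V$ with $2KQ\max_k\mathcal R_k(V)\le\delta$. With probability at least $1-\delta$, all its training margins are positive. Taking large multiples of $V$ in (1) then shows that $\hat L(W_T)\to0$. All margins are positive once $\hat L(W_T)<(\log2)/(2Q)$.

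For (b), on $\mathcal E$ a matrix with no training error would have $\max_k\mathcal R_k\le\xi$ by (2). This contradicts Theorem 4.2. ∎

**Proof of Theorem 4.4.** We treat the levels of $\ell$ in increasing order. At each level, we compare $W_T$ with a matrix that agrees with it exactly on the earlier levels, so that their much larger losses cancel.

Work on $\mathcal E$ and fix $T$. Unless an argument is shown, $w_k$, $\rho_k$, $\hat L_k$ and $\mathcal R_k$ are evaluated at $W_T$. Write $X\lesssim Y$ if $X\le v^{-C}Y$ for a constant $C$ depending only on $G$ and $l_b$. Since $v\le1/2$, this absorbs constant factors. The standard Gaussian tail estimate gives
$$e^{-z^2/(2v^2)}\lesssim\Phi(-z/v)\qquad(0\le z\le2).\tag{5}$$

Put $E_j=\exp(-\lambda_j/(2v^2))$, which decreases with $j$. We prove the following by induction on $j$.

- $(\mathrm U_j)$: for all $k\notin S_{j-1}$, we have $\hat L_k\lesssim E_j+\eta$.
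- $(\mathrm N_j)$: there is a constant $A_j\ge0$, depending only on $G$ and $l_b$, such that if $\eta\le v^{A_j}E_j$, then $\mathcal R_k\gtrsim\varepsilon_k$ and $\|w_k\|\lesssim1$ for all $k\in S_j$.

These statements imply the theorem: take $j$ with $\lambda_j=\ell_k$, and use (2) and $\xi\le\eta$.

*Step 1: proof of $(\mathrm U_j)$.* If $j>1$ and $\eta>v^{A_{j-1}}E_{j-1}$, then $(\mathrm U_{j-1})$ already gives $\hat L_k\lesssim\eta$ for $k\notin S_{j-1}$. Otherwise, put $S=S_{j-1}$. Either $S$ is empty, or $(\mathrm N_{j-1})$ gives $\|w_k\|\lesssim1$ for $k\in S$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{a_k:k\in S\}$, and put $U_0=\Pi W_T$. Each vector of an orthonormal basis of this span is a fixed linear combination of the $a_k$ with $k\in S$. Hence $\|U_0\|\lesssim1$.

Consider the vectors $a_k'=(I-\Pi)a_k$ for $k\notin S$. Their rank function is $S'\mapsto\operatorname{rk}(S'\cup S)-\operatorname{rk}(S)$. For $S'\subseteq[K]\setminus S$, Lemma A.2 gives
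$$\ell(S')=\ell(S'\cup S)-\operatorname{rk}(S)\le\operatorname{rk}(S'\cup S)-\operatorname{rk}(S),$$
with equality when $S'=[K]\setminus S$. Thus $(\ell_k)_{k\notin S}$ lies in their base polytope. Since every $\ell_k$ is positive, every $a_k'$ is nonzero.

Apply Lemma A.1 to these vectors with $\gamma=v^2$, obtaining $V$. Its columns lie in the span of the $a_k'$. So $V^\top a_k=0$ for $k\in S$, and $V^\top a_k=V^\top a_k'$ for $k\notin S$. Set
$$U=U_0+MV,\qquad M=2v^{-2}(1+\|U_0\|).$$
Then $\|U\|\lesssim1$, and $U^\top a_k=w_k$ for $k\in S$. The terms with $k\in S$ therefore cancel in (1). With (3), this gives
$$\sum_{k\notin S}\hat L_k\le\sum_{k\notin S}\hat L_k(U)+\frac{\|U\|^2}{2T}\lesssim\sum_{k\notin S}L_k(U)+\eta.\tag{6}$$

Fix $k\notin S$ and put $u=U^\top a_k$. We have
$$\|U_0^\top a_k\|\le\sqrt2\,\|U_0\|\le v^2M\le v^2\|MV^\top a_k\|.$$
Hence $\|u\|\ge(1-v^2)M\ge v^{-2}$, and the unit vectors along $u$ and $V^\top a_k$ differ by at most $2v^2$. In either cluster, the margin under $U$ therefore has the law of $\|u\|(\mu+vZ)$, where
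$$\mu\ge\sqrt{\rho_k(V)}-2v^2(1+l_b)\ge\sqrt{\lambda_j}-C_3v^2 .$$
Here $C_3=\sqrt\Gamma+2(1+l_b)$, and we used $Vb=0$ and $|\sqrt{\rho_k(V)}-\sqrt{\ell_k}|\le v^2/\sqrt{\ell_k}$.

For $\kappa\ge1$ and real $z$, we have $\phi(\kappa z)\le\kappa\phi(z)\le\kappa e^{-z}$. Take $\theta=\sqrt{\lambda_j}/v^2$ and $\kappa=\|u\|/\theta$. Since $1/\Gamma\le\lambda_j\le1$, we have $1\le\kappa\lesssim1$. Then
$$\mathbb E\,\phi\big(\|u\|(\mu+vZ)\big)\le\kappa\exp\big(-\theta\mu+\theta^2v^2/2\big)\le\kappa e^{C_3}E_j\lesssim E_j .$$
Substituting into (6) proves $(\mathrm U_j)$.

*Step 2: proof of $(\mathrm N_j)$.* Assume for now only that $\eta\le E_j$. For $k\in S_j$, the statements $(\mathrm U_1),\dots,(\mathrm U_j)$ give
$$\hat L_k\lesssim\varepsilon_k.\tag{7}$$
By (5), Lemma 4.1 and (2), it follows that $e^{-\rho_k/(2v^2)}\lesssim\varepsilon_k$ for $k\in S_j$. On the other hand, $\rho(S_j)\le\operatorname{rk}(S_j)=\ell(S_j)$, so
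$$\prod_{k\in S_j}\frac{e^{-\rho_k/(2v^2)}}{\varepsilon_k}\ge1 .$$
There are at most $K$ factors and each is $\lesssim1$. Hence each is also $\gtrsim1$.

By (5) and Lemma 4.1, we obtain $\mathcal R_k\gtrsim\varepsilon_k$. Since $(\sqrt{\rho_k}+v^2)^2\le\rho_k+3v^2$, estimate (5) also gives $\pi_k\ge v^{C_4}\varepsilon_k$ for a constant $C_4$.

Now choose $A_j=C_4+1$. If $\eta\le v^{A_j}E_j$, then $\xi\le\pi_k/2$ for $k\in S_j$. Inequality (4) then gives $\hat L_k\gtrsim\|w_k\|\varepsilon_k$. Comparing with (7) yields $\|w_k\|\lesssim1$, which completes the induction. ∎

## Appendix C: Proof of Theorem 4.5

**Proof of (a).** Number the tokens along the path, so that $y_k=k$ and $y_k'=k+1$. Reversing an edge only changes the sign of its concept vector, so this loses no generality. Integrating the flow gives
$$W_T=\sum_ka_kp_k^\top,\qquad p_k=\int_0^T\frac1{2Q}\sum_{x\text{ of value }k}|\phi'(a_k^\top W_tx)|\,x\,dt .$$
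Let $\Pi$ be the orthogonal projection onto the span of the concept vectors. We show that every $\Pi p_k$ stays in a cone around $c_k$, whereas near-optimal error forces one of them to leave it.

*Step 1: the cone.* Put $q=1-25/K$. Call a sample *typical* if $\|x-c_k-sb\|^2\le q$, and define
$$\Delta=\frac1{2Q}\sum_{x\text{ atypical}}(1+\|x\|).$$
Since $d$ and $K$ are fixed, the chi-square tail gives $\mathbb E\Delta\le\exp(-(q-o(1))/(2v^2))$. Thus $\Lambda\,\mathbb E\Delta\to0$. For any fixed $\kappa\in(0,1/2)$, Markov's inequality shows that $\Lambda\Delta\le\kappa$ with probability tending to one. Work on this event.

If $Q\le\Lambda$, then $\Delta<1/(2Q)$, which forces $\Delta=0$. If $T\le\Lambda$, then both $T\Delta\le\kappa$ and $\Delta\le\kappa$. In either case,
$$T\Delta\le\kappa\min(T,1).$$

A typical sample of value $k$ satisfies $\|\Pi x-c_k\|^2\le q$, that is,
$$2\langle x,c_k\rangle\ge\|\Pi x\|^2+25/K .$$
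So $\langle x,c_k\rangle\ge25/(2K)$, and $\Pi x$ lies in the convex cone
$$\mathcal C_k=\{z:\langle z,c_k\rangle\ge5\|z\|/\sqrt K\}.$$

Split $p_k=p_k'+p_k''$ into the contributions of typical and atypical samples. Then $\Pi p_k'\in\mathcal C_k$ and $\|p_k''\|\le T\Delta$.

At least half the samples of each value are typical, and typical samples have norm at most $2+l_b$. For $t\le1$, Lemma B.1 bounds their margins by a constant depending only on $K$ and $l_b$. Hence $\langle p_k',c_k\rangle\ge c_0\min(T,1)$ for some $c_0=c_0(K,l_b)>0$. It follows that $\|p_k''\|\le(\kappa/c_0)\|\Pi p_k'\|$. Choosing $\kappa$ small enough in terms of $K$ and $l_b$, we obtain
$$\langle p_k,c_k\rangle\ge\frac{4.98}{\sqrt K}\|\Pi p_k\|\qquad\text{for all }k.\tag{8}$$

*Step 2: leaving the cone.* Suppose that $\rho_i\ge1-1/(2K^2)$ for all $i$. Then $w_i=\|w_i\|(c_i+z_i)$, where $\|z_i\|^2=2(1-\sqrt{\rho_i})\le1/K^2$.

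The Gram matrix of the $a_k$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it. Its inverse has entries
$$H_{ki}=\frac{\min(k,i)\,\big(K+1-\max(k,i)\big)}{K+1}.$$
Since $w_i=\sum_k\langle a_i,a_k\rangle p_k$, we have $p_k=\sum_iH_{ki}w_i$.

Let $I$ be the set of integers in $[(K+1)/3,\,2(K+1)/3]$. Then $|I|\ge K/3$, and $H_{ki}\ge H_{kk}/2$ for $k,i\in I$. Choose $k\in I$ with $\|w_k\|$ smallest, and put $h_i=H_{ki}\|w_i\|>0$. Then $h_i\ge h_k/2$ for $i\in I$, so $h_k\le\sqrt{12/K}\,\|h\|_2$. Also,
$$\Big\|p_k-\sum_ih_ic_i\Big\|\le\frac{\|h\|_1}K\le\frac{\|h\|_2}{\sqrt K}.$$
Since $K\ge100$, we have $\|\Pi p_k\|\ge0.9\,\|h\|_2>0$, and
$$\frac{\langle p_k,c_k\rangle}{\|\Pi p_k\|}\le\frac{\sqrt{12}+1}{0.9\sqrt K}<\frac{4.97}{\sqrt K}.$$
This contradicts (8). So some $\rho_i$ is less than $1-1/(2K^2)$, and Lemma 4.1 gives the claim. ∎

**Proof of (b).** Take $V=\sum_iu_ic_i^\top$ from Lemma A.1 with $p=\ell$ and $\gamma=v$. The $u_i$ depend only on $G$ and $v$. Let $\hat c_i\sim\mathcal N(c_i,v^2I_d/2)$ be the mean of the two signed samples of value $i$, and output $\hat V=\sum_iu_i\hat c_i^\top$. By Cauchy–Schwarz,
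$$\|\hat V^\top a_k-V^\top a_k\|\le\|V^\top a_k\|\Big(\sum_i\|\hat c_i-c_i\|^2\Big)^{1/2}=O_P(v)\,\|V^\top a_k\| .$$
In both clusters of value $k$, the mean margin divided by $\|\hat V^\top a_k\|$ is therefore $\sqrt{\ell_k}+O_P(v)$. The Gaussian tail estimate gives $-2v^2\log\mathcal R_k(\hat V)\to\ell_k$ in probability. ∎

## Appendix D: Proof of Theorem 4.6

We first construct a matrix $V$ such that, for all $k$,
$$Vb=0,\qquad\|V\|^2\le K,\qquad\langle V^\top a_k,c_k\rangle=1,\qquad\|V^\top a_k\|^2\le\omega,\tag{9}$$
with $\omega=2\Gamma$.

The constant vector $1/\Gamma$ lies in $\mathsf P$, so some random forest contains each edge with probability $1/\Gamma$. Root each of its trees, and assign each of its edges to the endpoint farther from the root. Each token receives at most one edge. Put $\alpha_{k,y}=\Gamma\Pr(k\text{ is assigned to }y)$. Then
$$\alpha_{k,y_k}+\alpha_{k,y_k'}=1,\qquad\sum_k\alpha_{k,y}\le\Gamma .$$
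Let $V=\sum_i(\alpha_{i,y_i}\mathbf y_i-\alpha_{i,y_i'}\mathbf y_i')c_i^\top$. The first three conditions in (9) are immediate. The coefficient of $c_i$ in $V^\top a_k$ has absolute value at most $\alpha_{i,y_k}+\alpha_{i,y_k'}\le1$. The squares of these coefficients therefore sum to at most $2\Gamma$.

If every token pair carries the same number of values, then $\sum_ia_ia_i^\top$ acts as the scalar $2K/(n-1)$ on the span of the $a_i$. In that case, $V=\frac12\sum_ia_ic_i^\top$ satisfies (9) with $\omega=K/(n-1)$.

Now take $U=\theta V$ with $\theta=\min\{1/(\omega v^2),\,2\log T\}$. Since $\phi(r)\le e^{-r}$,
$$L_k(U)\le\exp(-\theta+\theta^2\omega v^2/2)\le e^{-\theta/2}\le e^{-1/(2\omega v^2)}+1/T .$$
The matrix $U$ is deterministic, so taking expectations in (1) gives
$$\frac1K\,\mathbb E\hat L(W_T)\le e^{-1/(2\omega v^2)}+\frac{1+2\log^2T}T .$$
On $\mathcal E$, inequality (2) gives $\mathcal R(W_T)\le3\hat L(W_T)/K+\xi$. Off $\mathcal E$, the risk is at most one. Taking expectations proves both claims. ∎
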